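# Learning Personalized Diagnostic Rules That Maximize the Area Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized diagnostic rule uses a patient's characteristics to choose among competing tests, and it is usually judged by the area under the ROC curve (AUC) that it produces. Existing methods either optimize a different criterion or search directly over a nonconvex empirical AUC. We prove that finding a rule with nearly maximal AUC is NP-hard, even for a known distribution, if the recorded ratings must serve as the score or if the rule must be deterministic. Our main result is that the difficulty disappears when both restrictions are lifted. We construct a single convex program for the rule and the score that is Fisher consistent for the AUC. For any class of rules of VC dimension $d$, it can be solved by polynomially many weighted classifications over that class. Its AUC falls short of the best in the class by $O(\sqrt{d/n})$, which is minimax optimal. The guarantee holds for paired and unpaired designs, with no assumption on the joint distribution of covariates and test results. It extends to other summaries of the ROC curve and to sequential testing. We also characterize the AUC-optimal rule and show that its ROC curve is unique.

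**Keywords:** Personalized Screening; ROC Curve; Weighted Classification; Minimax Regret; Computational Complexity

## 1. Introduction

The most informative diagnostic test often differs between patients. In breast cancer screening, for instance, the relative accuracy of mammography and magnetic resonance imaging depends on breast density. A screening program must therefore decide who receives which test. It often has to do so before the threshold for a positive finding is fixed, so the decision is assessed through the whole receiver operating characteristic (ROC) curve or the area under it.

Liu, Wang, Huang and Zeng [1] formulated this problem and proposed solving it by weighted classification, in the manner of outcome weighted learning [2]. They evaluated their rules by the AUC. Their objective and their theory, however, concern a within-subject comparison of two ratings, whose maximizer can have a lower AUC than a one-size-fits-all rule (Section 4). In unpaired studies their method also requires conditionally independent ratings, and its rate deteriorates with the number of covariates. Zhang and Chung [3] maximized the empirical AUC directly, by grid algorithms over linear rules. To our knowledge, it has remained open whether the AUC itself can be maximized by weighted classification or by any convex method.

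The obstacle is that the AUC compares different patients, so the best test for one patient depends on the tests given to the others. Methods for additive criteria, including recent work on sequential testing [4], therefore do not apply. Root-$n$ regret bounds are known for treatment rules under rank-dependent and U-statistic criteria [5, 6], but they presuppose that the nonlinear empirical criterion has been maximized.

More is known when everyone receives the same tests. The risk score then gives the optimal ROC curve [7], and classifiers fitted at separate operating points can be merged into one score [8–11]. Such guarantees can be made to hold over many subgroups at once [12]. These methods do not choose what to measure. In our problem, fits at separate operating points would generally order different tests for the same patient.

This paper shows that maximizing the AUC of a personalized rule does reduce to weighted classification, with no loss in the statistical rate. We fit all operating points together under a hinge loss whose margin is the probability of assigning the test. The resulting program is jointly convex. It returns a mixture of rules from the chosen class and a new score for the observed ratings. This strategy competes with the best rule in the class at the minimax rate (Theorems 4 and 5). Both the mixture and the new score are needed, since the problem is NP-hard if either is forbidden (Theorem 6).

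## 2. Methods

### 2.1. Diagnostic strategies and performance measure

Let $D\in\{0,1\}$ be the disease status, $X$ the covariates, and $Y_1,\dots,Y_K$ the results of $K$ modalities. Write $P_\ell$ and $E_\ell$ for probability and expectation given $D=\ell$. Write $\bar P$ and $\bar E$ for the balanced population in which the prevalence is $1/2$. Using modality $a$ reveals $O_a=(X,Y_a)$.

A *rule* $\pi=(\pi_1,\dots,\pi_K)$ maps $X$ to a probability vector. A deterministic rule $T$ is identified with $\pi_a=I(T=a)$. A *score* $s=(s_1,\dots,s_K)$ consists of real functions $s_a(O_a)$, and the *raw score* is $s_a=Y_a$. Under the *strategy* $(\pi,s)$, a subject receives a modality $M$ drawn from $\pi(X)$ and the score $S=s_M(O_M)$. For independent scores $S_1$ of a case and $S_0$ of a control,

$$
\mathrm{AUC}(\pi,s)=E\,H(S_1-S_0),\qquad H(x)=I(x>0)+\tfrac12I(x=0).
$$

A *classifier* $h=(h_1,\dots,h_K)$ gives the probability $h_a(O_a)$ of a positive finding. Its operating point consists of the false positive rate $f=\sum_aE_0[\pi_ah_a]$ and the sensitivity $t=\sum_aE_1[\pi_ah_a]$. For $u\in[0,1]$ define

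$$
\phi_u(f,t)=2\min\{t-u,\;u-f\}=t-f-|t+f-2u|, \tag{1}
$$

and let $\phi_u(\pi,h)$ be its value at the operating point of $(\pi,h)$. Thus $\phi_u\ge z$ means that $t\ge u+z/2$ and $f\le u-z/2$.

A *reference class* is a product $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_K$, where $\mathcal H_a$ is a class of binary functions of $O_a$ containing both constants. Put

$$
J_{\pi,\mathcal H}(u)=\sup_{h\in\operatorname{conv}\mathcal H}\phi_u(\pi,h),\qquad
\mathcal A(\pi,\mathcal H)=\frac12+\int_0^1J_{\pi,\mathcal H}(u)\,du. \tag{2}
$$

This is the area under the convex hull of the operating points that $\mathcal H$ attains under $\pi$. The representation of an ROC area as an integrated Youden index is known [13], and we verify the form needed here in Lemma 1.

If $\mathcal H_a$ contains the indicators of all sets $\{s_a>c\}$ and $\{s_a\ge c\}$, then $\mathcal A(\pi,\mathcal H)\ge\mathrm{AUC}(\pi,s)$. For the raw score we call this the *cutoff class*. Its area is at least the AUC used in [1, 3], even after a separate increasing transformation of each modality's ratings.

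When $\mathcal H$ contains all measurable binary classifiers we write $\mathcal A(\pi)$. By the Neyman–Pearson lemma, $\mathcal A(\pi)=\max_s\mathrm{AUC}(\pi,s)$. The best possible AUC is $\mathcal A^*=\sup_\pi\mathcal A(\pi)$.

### 2.2. Estimation from paired data

An operating point is bilinear in $(\pi,h)$, but linear in the joint probabilities $g_a=\pi_ah_a$. This change of variables is familiar from the sequence form of a game [14]. A function $g_a$ arises from $\pi$ exactly when $0\le g_a\le\pi_a$, and we replace these constraints by hinge losses. For real functions $p_a(X)$ with $\sum_ap_a=1$ and real functions $g_a(O_a)$, let

$$
L_1(p,g)=\sum_aE_1(p_a-g_a)_+,\qquad L_0(g)=\sum_aE_0(g_a)_+ .
$$

Fix an integer $m\ge2$ and let $u_j=j/m$. We use one $p$ throughout and a separate $g_j=(g_{j1},\dots,g_{jK})$ for each $j=1,\dots,m-1$. The objective is

$$
V(p,\mathbf g)=\frac12+\frac1m\sum_{j=1}^{m-1}z_j,\qquad
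z_j=\phi_{u_j}\{L_0(g_j),\,1-L_1(p,g_j)\}. \tag{3}
$$

Each $z_j$ is a minimum of two concave functions, so $V$ is jointly concave in $(p,\mathbf g)$.

Split the study into two independent samples, each with $n$ independent cases and $n$ independent controls. In a paired design every $O_a$ is observed. Let $\hat L_\ell$, $\hat z_j$ and $\hat V$ be obtained by replacing $E_\ell$ with averages over the first sample. Choose a convex class $\mathcal P$ for $p$ and convex classes $\mathcal G_a$ for the $g_{ja}$.

**Step 1.** Maximize $\hat V$ over these classes.

**Step 2.** Convert the solution $(p,\mathbf g)$ into a rule, classifiers and a preliminary score:

$$
\pi_a=\frac{(p_a)_+}{\sum_b(p_b)_+},\qquad
h_{ja}=\min\Big\{1,\frac{(g_{ja})_+}{\pi_a}\Big\},\qquad
s_a=\sum_{j=1}^{m-1}h_{ja}. \tag{4}
$$

Here $h_{ja}=0$ when $\pi_a=0$. Denote the fitted rule and classifiers by $\hat\pi$ and $\hat h_j$.

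**Step 3.** In the second sample, let $\hat F_\ell$ put mass $\hat\pi_a(X_i)/n$ at $s_a(O_{ia})$, for each $a$ and each subject $i$ with $D_i=\ell$. Choose a nondecreasing $\hat\psi$ that maximizes

$$
\iint H\{\psi(v)-\psi(v')\}\,d\hat F_1(v)\,d\hat F_0(v'). \tag{5}
$$

Return $(\hat\pi,\hat s)$, where $\hat s=\hat\psi\circ s$.

The ROC curve of $\psi\circ s$ joins a subset of the vertices of the empirical ROC curve of $s$. Step 3 therefore pools the scores along each edge of the upper convex hull, as the pool-adjacent-violators algorithm does [15].

### 2.3. Estimation from unpaired data

Let $\chi_a$ indicate that $Y_a$ is recorded. We assume that, for known functions $e_a$,

$$
P(\chi_a=1\mid X,D,Y_1,\dots,Y_K)=e_a(X,D)\ge\kappa>0. \tag{6}
$$

In Steps 1 and 3, multiply the contribution of subject $i$ and modality $a$ by $w_{ia}=\chi_{ia}/e_a(X_i,D_i)$. Then $E_\ell[w_af(O_a)]=E_\ell f(O_a)$ and $E_\ell[w_a^2f(O_a)^2]\le E_\ell f(O_a)^2/\kappa$.

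Each expectation in $L_0$ and $L_1$ involves a single modality. We therefore need neither matching of similar subjects nor conditional independence of the ratings. The paired design is the case $\kappa=1$, and the results below cover both designs.

## 3. Theoretical Properties

Throughout, $C$ denotes an absolute constant and suprema of empirical processes are assumed measurable. Proofs are in the Appendices.

We first identify the target. Let $\eta_a=\bar P(D=1\mid O_a)$ be the post-test risk, and let $F_\pi(r)=\sum_a\bar E[\pi_aI(\eta_a\le r)]$ be its distribution function under $\pi$. Define

$$
v_a^\pi(x)=\bar E\Big[\int|\eta_a-r|\,dF_\pi(r)\;\Big|\;X=x\Big].
$$

**Theorem 1.** *For any two rules $\pi$ and $\pi'$,*

$$
\mathcal A(\pi)-\mathcal A(\pi')=2\sum_a\bar E\big[(\pi_a-\pi'_a)v_a^\pi\big]+2\int_0^1(F_\pi-F_{\pi'})^2\,dr. \tag{7}
$$

*A rule attaining $\mathcal A^*$ exists. A rule $\pi$ attains it if and only if $\pi(X)$ is almost surely supported on $\arg\max_av_a^\pi(X)$. All optimal rules have the same ROC curve under the score $\eta$.*

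Each patient should thus receive the test expected to move her risk farthest from that of a random member of the tested population. The condition refers to the rule itself, but every rule that satisfies it is globally optimal. The next theorem shows that the convex program has this target.

**Theorem 2.** *For any integrable $(p,\mathbf g)$, the rule and score in (4) satisfy*

$$
\sup_{\psi\ \mathrm{nondecreasing}}\mathrm{AUC}(\pi,\psi\circ s)\ge V(p,\mathbf g). \tag{8}
$$

*The unrestricted supremum $V^*$ of $V$ satisfies $\mathcal A^*-1/(2m^2)\le V^*\le\mathcal A^*$. Consequently,*

$$
\mathcal A^*-\sup_\psi\mathrm{AUC}(\pi,\psi\circ s)\le V^*-V(p,\mathbf g)+\frac1{2m^2}.
$$

Up to the grid error, this is Fisher consistency with a linear excess risk bound. By comparison, the usual pairwise hinge loss is inconsistent for the AUC even when there is no modality to choose [16]. Inequality (8) does not require the classifiers $h_j$ to be nested.

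We turn to finite samples. Let $\mathcal P_a=\{p_a:p\in\mathcal P\}$, let $\sigma_i$ be independent random signs, and put $\|f\|=E_0|f|+E_1|f|$. Define a complexity and an approximation error by

$$
\rho_n=\max_{a,\ell}\ \max_{\mathcal F\in\{\mathcal P_a,\mathcal G_a\}}E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i:D_i=\ell}\sigma_iw_{ia}f(O_{ia})\Big|,
$$

$$
\alpha(\pi,\mathcal H)=\inf_{p\in\mathcal P}\sum_a\|p_a-\pi_a\|+\sup_{h\in\mathcal H}\sum_a\inf_{g\in\mathcal G_a}\|g-\pi_ah_a\|,
$$

where the sum in $\rho_n$ is over the first sample.

**Theorem 3.** *Under (6), if $m\ge n^{1/4}$, then*

$$
E\Big[\sup_{\pi,\mathcal H}\{\mathcal A(\pi,\mathcal H)-2\alpha(\pi,\mathcal H)\}-\mathrm{AUC}(\hat\pi,\hat s)\Big]_+\le CK\{\rho_n+(\kappa n)^{-1/2}\}.
$$

Now fix any class $\Pi$ of deterministic rules and any reference class $\mathcal H$. Put

$$
\mathcal B_a=\{I(T=a)h_a:T\in\Pi,\ h_a\in\mathcal H_a\},\qquad
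\mathcal P=\operatorname{conv}\Pi,\qquad \mathcal G_a=\operatorname{conv}\mathcal B_a. \tag{9}
$$

By a *weighted classification* we mean the exact solution of one of the following problems, for given rational coefficients:

$$
\max_{T\in\Pi}\sum_ic_{i,T(X_i)},\qquad\qquad \max_{b\in\mathcal B_a}\sum_{i:\chi_{ia}=1}c_i\,b(O_{ia}). \tag{10}
$$

For $K=2$ the first has the form of problem (4) in [1]. For the cutoff class, the second reduces to at most $2n+1$ instances of the first, one per cutoff. In that case Sauer's lemma also bounds the VC dimension of $\mathcal B_a$ by $C(d_a+1)$, where $d_a$ is the VC dimension of $\{I(T=a):T\in\Pi\}$.

Our main result is the following.

**Theorem 4.** *Assume (6), use the classes (9), and suppose that each $\mathcal B_a$ has VC dimension at most $d$, where $d\ge1$. The following hold for all $P_0$ and $P_1$.*

*(a) If $m\ge n^{1/4}$, then*

$$
E\Big[\sup_{\pi\in\operatorname{conv}\Pi}\mathcal A(\pi,\mathcal H)-\mathrm{AUC}(\hat\pi,\hat s)\Big]_+\le CK\sqrt{\frac d{\kappa n}}.
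$$

*(b) There is a random variable $\Delta$ with $E\Delta\le CK\sqrt{d/(\kappa n)}$ that has the following property. For every $m$ and every $\Psi:\mathbb R^{m-1}\to\mathbb R$ that is coordinatewise nondecreasing and 1-Lipschitz in the maximum norm, maximizing $\Psi(\hat z_1,\dots,\hat z_{m-1})$ in Step 1 gives*

$$
\Psi\big\{(\phi_{u_j}(\hat\pi,\hat h_j))_j\big\}\ge\sup_{\pi\in\operatorname{conv}\Pi}\Psi\big\{(J_{\pi,\mathcal H}(u_j))_j\big\}-4\Delta.
$$

*(c) For rational weights $w_{ia}$, the strategy in (a) can be computed exactly. The number of weighted classifications and the remaining running time are polynomial in $n$, $m$, $K$ and the bit length of the weights. The same holds in (b) when $\Psi$ is the minimum of a list of rational affine functions, counted as part of the input.*

The fitted rule is a finite mixture of members of $\Pi$, and its score is deterministic. If $\Pi$ contains the constant rules and $\mathcal H$ is the cutoff class, part (a) guarantees an AUC no worse than that of any single modality, up to the stated error.

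Part (b) concerns the whole curve. Describe a target ROC curve by its points $(u-J^0(u)/2,\,u+J^0(u)/2)$, and take $\Psi(z)=\min_j\{z_j-J^0(u_j)\}$. If some rule in the class attains the target, then one fitted rule attains every grid point of it to within $2\Delta$ in both sensitivity and specificity. The target may be chosen after seeing the data.

For two modalities, the dependence on $d$, $\kappa$ and $n$ in part (a) cannot be improved.

**Theorem 5.** *Let $K=2$ and suppose that $\Pi$ shatters $d$ points. Consider the paired design ($\kappa=1$), or the unpaired design that gives modality 1 with probability $\kappa\le1/2$. For every estimator $(\tilde\pi,\tilde s)$ of a strategy, there are $P_0$ and $P_1$ such that*

$$
\max_{T\in\Pi}\mathrm{AUC}(T,\mathrm{raw})-E\,\mathrm{AUC}(\tilde\pi,\tilde s)\ge\frac1{256}\min\Big\{1,\sqrt{\frac d{\kappa n}}\Big\}.
$$

One might prefer to keep the raw ratings or to avoid randomization. Either restriction makes the problem intractable.

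**Theorem 6.** *Let $K=2$, let $P_0$ and $P_1$ be given as finite tables of rational numbers, and let $\mathrm{OPT}$ be the largest raw-score AUC of a deterministic rule. Unless $\mathrm P=\mathrm{NP}$, neither of the following can always be found in time polynomial in the input length and $1/\varepsilon$:*

*(a) a rule $\pi$, possibly randomized, with $\mathrm{AUC}(\pi,\mathrm{raw})\ge\mathrm{OPT}-\varepsilon$;*

*(b) a deterministic rule $T$ and a score $s$ with $\mathrm{AUC}(T,s)\ge\mathrm{OPT}-\varepsilon$.*

Here $\Pi$ consists of all rules on finitely many strata, so weighted classification is solved stratum by stratum. The hardness therefore comes from the AUC. On the same instances, Theorem 4 reaches $\mathrm{OPT}-\varepsilon$ in expectation with polynomial sample size and running time.

For some classes, exact weighted classification is itself hard. Theorem 3 then allows other convex classes. In both cases below, Step 1 is a second-order cone program and (10) is never solved.

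**Corollary 1.** *Assume (6) and $m\ge n^{1/4}$.*

*(a) Let the $O_a$ be Euclidean, and use reproducing kernel Hilbert spaces of Gaussian kernels with fixed bandwidth. Let $\mathcal G_a$ be the ball of radius $b_n$. Let $\mathcal P$ consist of the functions $p_a=1/K+f_a(X)$, where $\sum_af_a=0$ and each $f_a$ has norm at most $b_n$. If $b_n\to\infty$ and $b_n=o(\sqrt n)$, then $\mathrm{AUC}(\hat\pi,\hat s)\to\mathcal A^*$ in mean for all $P_0$ and $P_1$.*

*(b) Let $K=2$ and let each rating have $\nu$ levels. Suppose that, under $P_0$ and $P_1$, the law of $X\in\mathbb R^q$ has density at most $\Lambda$ relative to the standard normal law. Let $\mathcal Q_k$ be the polynomials of degree at most $k$ with standard normal $L_2$ norm at most one. Take $\mathcal P=\{(f,1-f):f\in\mathcal Q_k\}$ and $\mathcal G_a=\{\sum_yf_y(X)I(Y_a=y):f_y\in\mathcal Q_k\}$. Then*

$$
\sup_{T\ \mathrm{linear}}\mathrm{AUC}(T,\mathrm{raw})-E\,\mathrm{AUC}(\hat\pi,\hat s)\le C\sqrt\Lambda\,\Big\{k^{-1/4}+\sqrt{\frac{\nu(q+1)^k}{\kappa n}}\Big\}.
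$$

For fixed $\Lambda$ and fixed accuracy, part (b) competes with the linear rules of [3] at a cost polynomial in the number of covariates.

## 4. Numeric Examples

Both examples are exact population calculations.

### 4.1. Comparing ratings within a subject

Let $X\in\{1,2\}$, with $P_1(X=1)=0.7$ and $P_0(X=1)=0.3$. Let $Y_1=2+D$ and $Y_2=1$, so the first modality is perfect and the second is uninformative.

Criteria (1) and (2) of [1] reward the higher rating in cases and the lower rating in controls. With equal weights on the two groups, both choose the perfect test at $X=1$ and the uninformative test at $X=2$. The raw-score AUC of this rule is $0.7+0.21/2=0.805$, and no score raises it above $1-0.21/2=0.895$. Giving everyone the first modality has AUC 1.

### 4.2. A rule-in test and a rule-out test

Suppose there are no covariates. Modality 1 is positive in half of the cases and in no control. Modality 2 is negative in half of the controls and in no case. Each has AUC $3/4$.

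Assign modality 1 with probability $\theta$. In decreasing order of risk, the outcomes are a positive first test, a positive second test, a negative first test and a negative second test. This ordering gives

$$
\mathcal A(\pi)=\tfrac34+\tfrac14\theta(1-\theta),
$$

which equals $13/16$ at $\theta=1/2$. As Theorem 1 indicates, a patient contributes more to the AUC with the test that fewer of the other patients receive.

## 5. Discussion

We have shown that the choice of tests for a whole ROC curve can be learned from weighted classification, at the rate needed for a single operating point. Two facts account for this. The rule enters (3) only as a margin shared by all operating points. In addition, the sum of the fitted classifiers, after pooling, has an AUC at least as large as the objective, however much the classifiers disagree.

Theorem 4 also covers sequential testing, in which each result determines whether another test is ordered and which one. Let $a$ index the sets of tests that may be performed, and let $O_a$ contain $X$ and the results in that set. For a sequential protocol $T$, the event that exactly the set $a$ is performed is determined by $O_a$. The proof of Theorem 4 uses only that $I(T=a)$ is a function of $O_a$. It therefore applies unchanged, with (6) imposed on each set and the first objective in (10) read as $\sum_{i,a:\chi_{ia}=1}c_{ia}I(T_i=a)$.

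Some limitations remain. We assumed known design probabilities, and we do not claim that the factor $K$ is optimal. The hard instances in Theorem 6 use a growing number of rating levels. Numerical performance in finite samples has not been studied here. Finally, the AUC weights thresholds according to the risk distribution, without reference to clinical costs [17], and the gain from mixing in Section 4.2 reflects this. When particular operating points matter most, Theorem 4(b) can target them directly.

## Appendix A. Proof of Theorem 1

The assignment $M$ depends only on $X$ and independent randomization. Hence $R=\eta_M(O_M)$ equals $\bar P(D=1\mid M,O_M)$, and $\bar ER=1/2$. For two independent subjects from the balanced population, symmetry gives

$$
\mathrm{AUC}(\pi,s)=4\bar E[R(1-R')H(S-S')]=\tfrac12+\bar E[(R-R')\operatorname{sign}(S-S')].
$$

This is largest for $S=R$, which yields the classical Gini formula

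$$
\mathcal A(\pi)=\tfrac12+\bar E|R-R'|=\tfrac12+2\int_0^1F_\pi(1-F_\pi)\,dr. \tag{A.1}
$$

Expanding the quadratic,

$$
\mathcal A(\pi)-\mathcal A(\pi')=2\int_0^1(1-2F_\pi)(F_\pi-F_{\pi'})\,dr+2\int_0^1(F_\pi-F_{\pi'})^2\,dr.
$$

The function $\lambda(r)=\int|r-r'|\,dF_\pi(r')$ is Lipschitz, with derivative $2F_\pi-1$ almost everywhere. Integration by parts turns the first integral into $\int\lambda\,d(F_\pi-F_{\pi'})=\sum_a\bar E[(\pi_a-\pi_a')v_a^\pi]$. This proves (7).

If $\pi$ is supported on the maximizers of $v_a^\pi$, both terms in (7) are nonnegative, so $\pi$ is optimal. Otherwise some $\pi'$ makes the first term negative. Replacing $\pi'$ by $\pi+\epsilon(\pi'-\pi)$ multiplies the two terms by $\epsilon$ and $\epsilon^2$, so $\pi$ is improved for small $\epsilon>0$.

If $\pi$ and $\pi'$ are both optimal, the two nonnegative terms sum to zero, and $F_\pi=F_{\pi'}$. This determines the ROC curve, because $R$ has law $2r\,dF_\pi$ in cases and $2(1-r)\,dF_\pi$ in controls.

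Finally, the rules form a closed, bounded, convex subset of $L_2(\bar P_X)^K$. A maximizing sequence thus has a subsequence converging weakly to a rule. For each $r$, the map $\pi\mapsto F_\pi(r)$ is a bounded linear functional. Bounded convergence in (A.1) shows that the limit is optimal. ∎

## Appendix B. Proof of Theorem 2

**Lemma 1.** *Let $\mathcal O\subset[0,1]^2$ be convex and contain $(0,0)$ and $(1,1)$. Put $J(u)=\sup_{\mathcal O}\phi_u$. Then $J$ is concave and 2-Lipschitz, with $J(0)=J(1)=0$. The area under the upper boundary of $\mathcal O$ is $1/2+\int_0^1J$, and*

$$
0\le\int_0^1J(u)\,du-\frac1m\sum_{j=1}^{m-1}J(u_j)\le\frac1{2m^2}. \tag{B.1}
$$

*Proof.* The function $\phi_u(f,t)$ is jointly concave in $(u,f,t)$ and 2-Lipschitz in $u$, so $J$ is concave and 2-Lipschitz. Its values at 0 and 1 follow from (1).

We may take $\mathcal O$ closed. Its upper boundary is a nondecreasing concave curve from $(0,0)$ to $(1,1)$, possibly with an initial vertical segment. It meets the line $t+f=2u$ at one point. No point of $\mathcal O$ has both a larger $t$ and a smaller $f$, so this point maximizes $\phi_u$, and there $t-f=J(u)$. The map $(f,t)\mapsto((t+f)/2,\,t-f)$ preserves area, which gives the area formula.

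Let $\mu=-J''$, a nonnegative measure on $(0,1)$ of mass at most 4. Then

$$
J(u)=\int\{\min(u,\tau)-u\tau\}\,\mu(d\tau). \tag{B.2}
$$

The integrand is piecewise linear in $u$, with one concave kink of size one. The trapezoidal rule with mesh $1/m$ underestimates its integral by an amount in $[0,1/(8m^2)]$. Integrating against $\mu$ proves (B.1). ∎

**Lemma 2.** *The rule and classifiers in (4) satisfy $\phi_{u_j}(\pi,h_j)\ge z_j$.*

*Proof.* We have $\pi_ah_{ja}=\min\{\pi_a,(g_{ja})_+\}$, so the false positive rate is at most $L_0(g_j)$. Since $\sum_b(p_b)_+\ge1$, either $\pi_a=0$ or $\pi_a\le p_a$. In both cases,

$$
\pi_a(1-h_{ja})=\{\pi_a-(g_{ja})_+\}_+\le(p_a-g_{ja})_+.
$$

The sensitivity is therefore at least $1-L_1(p,g_j)$. The claim follows from (1). ∎

Summing classifiers fitted at different operating points is an idea from [9, 10]. The next lemma shows that, after pooling, it loses no area for arbitrary classifiers.

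**Lemma 3.** *For any rule $\pi$ and classifiers $h_1,\dots,h_{m-1}$, the score $s=\sum_jh_j$ satisfies*

$$
\sup_{\psi\ \mathrm{nondecreasing}}\mathrm{AUC}(\pi,\psi\circ s)\ge\frac12+\frac1m\sum_{j=1}^{m-1}\phi_{u_j}(\pi,h_j).
$$

*Proof.* Regard $h_j$ as the random variable $h_{jM}(O_M)$, and put $S=\sum_jh_j$. Let $J$ be the function of Lemma 1 for the convex hull of the ROC curve of $S$.

Take finitely many events of the form $\{S>c\}$ or $\{S\ge c\}$. The sum of their indicators is a nondecreasing function of $S$, and its ROC curve is the polygon through their operating points. Such polygons approximate the upper hull in area. Hence the supremum in the lemma is at least $1/2+\int_0^1J$.

Put $G(c)=\bar P(S>c)$ and $\bar h_j=\bar Eh_j$. The operating point of $\{S>c\}$ has $(t+f)/2=G(c)$, so (1) gives $P_1(S>c)-P_0(S>c)\le J(G(c))$. Integrating over $c$,

$$
\sum_j(E_1h_j-E_0h_j)\le\int_0^{m-1}J(G(c))\,dc. \tag{B.3}
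$$

Fix $\tau\in(0,1)$ and let $N$ be the number of $j$ with $\bar h_j>\tau$. Since $0\le h_j\le1$, we have $(S-N)_+\le\sum_{j:\bar h_j\le\tau}h_j$. Therefore

$$
\int_0^{m-1}\min\{G(c),\tau\}\,dc\le N\tau+\bar E(S-N)_+\le\sum_j\min(\bar h_j,\tau).
$$

Also $\int_0^{m-1}G(c)\,dc=\sum_j\bar h_j$. Substituting these two facts into (B.2) gives

$$
\int_0^{m-1}J(G(c))\,dc\le\sum_jJ(\bar h_j). \tag{B.4}
$$

By (1), $\phi_{u_j}(\pi,h_j)=E_1h_j-E_0h_j-2|\bar h_j-u_j|$. Combining (B.3), (B.4), the Lipschitz property of $J$ and (B.1),

$$
\sum_j\phi_{u_j}(\pi,h_j)\le\sum_j\{J(\bar h_j)-2|\bar h_j-u_j|\}\le\sum_jJ(u_j)\le m\int_0^1J.\qquad∎
$$

Lemmas 2 and 3 prove (8), and hence $V^*\le\mathcal A^*$.

For the reverse bound, take any $\pi$ and $\mathcal H$, and any $h_j\in\operatorname{conv}\mathcal H$. With $p=\pi$ and $g_{ja}=\pi_ah_{ja}$, the quantities $L_0$ and $1-L_1$ equal the false positive rate and the sensitivity. Thus $z_j=\phi_{u_j}(\pi,h_j)$. Optimizing each $h_j$ and applying (B.1),

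$$
\sup_{h_1,\dots,h_{m-1}\in\operatorname{conv}\mathcal H}V\{\pi,(\pi_ah_{ja})_{j,a}\}\ge\mathcal A(\pi,\mathcal H)-\frac1{2m^2}. \tag{B.5}
$$

Taking the supremum over $\pi$ and $\mathcal H$ completes the proof of Theorem 2. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

We use three standard inequalities.

- Symmetrization bounds the expected supremum of a centered empirical process by twice that of the corresponding process with random signs [18, Lemma 2.3.1].
- Applying a 1-Lipschitz map that fixes zero to each summand multiplies the latter by at most 2 [19, Theorem 4.12].
- For a binary class $\mathcal B$ of VC dimension at most $d$, with $d\ge1$, and fixed $c_i$ and $o_i$,

$$
E\sup_{b\in\mathcal B}\Big|\sum_i\sigma_ic_ib(o_i)\Big|\le C\Big(d\sum_ic_i^2\Big)^{1/2}. \tag{C.1}
$$

The last is the entropy integral bound with the uniform covering bound for VC classes, applied to the measure proportional to $c_i^2$ [18, Corollary 2.2.8 and Theorem 2.6.4].

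**Proof of Theorem 3.** We bound the errors from approximation, Step 1 and Step 3 in turn.

Distance to a convex set is a convex function, so the supremum in $\alpha(\pi,\mathcal H)$ is unchanged if $\mathcal H$ is replaced by its convex hull. Replacing $\pi$ and $\pi_ah_{ja}$ by nearly best approximants in $\mathcal P$ and $\mathcal G_a$ changes each of $L_0$ and $L_1$ by at most $\alpha(\pi,\mathcal H)$ plus an arbitrarily small amount. By (1) and (B.5),

$$
\sup_{\mathcal P,\mathcal G}V\ge\mathcal A(\pi,\mathcal H)-2\alpha(\pi,\mathcal H)-\frac1{2m^2}. \tag{C.2}
$$

Next let

$$
\Delta=\sup_{p\in\mathcal P,\ g\in\prod_a\mathcal G_a}\max\big\{|\hat L_1-L_1|(p,g),\ |\hat L_0-L_0|(g)\big\}.
$$

This involves a single $g$ and does not depend on $m$. Since $w_{ia}x_+=(w_{ia}x)_+$, symmetrization and contraction bound the expected contribution of each modality by $8\rho_n$ for $L_1$ and $4\rho_n$ for $L_0$. Hence

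$$
E\Delta\le12K\rho_n,\qquad |\hat z_j-z_j|\le2\Delta\quad\text{for all }j,\ p,\ g_j. \tag{C.3}
$$

The solution of Step 1 therefore has $V\ge\sup_{\mathcal P,\mathcal G}V-4\Delta$.

For Step 3, condition on the first sample. Let $F_\ell$ be the law of the preliminary score under $\hat\pi$ and $P_\ell$, so that $\hat F_\ell$ is unbiased for $F_\ell$. Let $\delta_\ell$ be the supremum of $|\hat F_\ell-F_\ell|$ over all half-lines and $\mathbb R$. Symmetrization and (C.1), with $c_i=w_{ia}\hat\pi_a(X_i)$ for each $a$, give $E\delta_\ell\le CK(\kappa n)^{-1/2}$.

In each argument, the integrand of (5) is monotone with values in $[0,1]$, and so is a mixture of indicators of such sets. Replacing $\hat F_1$ by $F_1$ and then $\hat F_0$ by $F_0$ shows that (5) differs from $\mathrm{AUC}(\hat\pi,\psi\circ s)$ by at most

$$
\Delta'=\delta_1\hat F_0(\mathbb R)+\delta_0,
$$

uniformly in $\psi$. Cases and controls are independent and $E\hat F_0(\mathbb R)=1$, so $E\Delta'\le CK(\kappa n)^{-1/2}$.

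Together with (8), these bounds give

$$
\mathrm{AUC}(\hat\pi,\hat s)\ge\sup_{\mathcal P,\mathcal G}V-4\Delta-2\Delta'.
$$

Now apply (C.2) and $m^{-2}\le n^{-1/2}$. ∎

**Proof of Corollary 1.** (a) The Cauchy–Schwarz inequality in the Hilbert space gives $\rho_n\le(1+b_n)(\kappa n)^{-1/2}\to0$. Fix an optimal rule $\pi$ and $\epsilon>0$. Finitely many thresholds of $\eta$ generate a finite reference class with $\mathcal A(\pi,\mathcal H)\ge\mathcal A^*-\epsilon$.

A Gaussian reproducing kernel Hilbert space is dense in $L_1$ of every finite measure on Euclidean space [20, Theorem 4.63]. We can thus approximate the finitely many functions $\pi_ah_a$ and $\pi_a-1/K$. Subtracting from the approximants of $\pi_a-1/K$ their average over $a$ enforces $\sum_af_a=0$. Hence $\alpha(\pi,\mathcal H)\to0$. Theorem 3 and $\mathrm{AUC}\le\mathcal A^*$ give the claim.

(b) Under the standard normal law, the projection $f$ of a halfspace indicator onto polynomials of degree at most $k$ has squared $L_2$ error at most $Ck^{-1/2}$ [21]. Both $f$ and $1-f$ are projections of indicators, so both lie in $\mathcal Q_k$. Use $p=(f,1-f)$ and $g_a=p_a(X)h_a(Y_a)$. For a linear rule $T$ and the cutoff class, this gives $\alpha(T,\mathcal H)\le C\sqrt\Lambda\,k^{-1/4}$.

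Let $\Phi$ be the vector of orthonormal Hermite polynomials of degree at most $k$. Then $E_\ell|\Phi(X)|^2\le\Lambda(q+1)^k$. By the Cauchy–Schwarz inequality, the complexity of $\mathcal G_a$ is at most

$$
\sum_y\Big\{\frac{E_\ell[I(Y_a=y)|\Phi(X)|^2]}{\kappa n}\Big\}^{1/2}\le\Big\{\frac{\nu\Lambda(q+1)^k}{\kappa n}\Big\}^{1/2}.
$$

That of $\mathcal P_a$ is at most twice this bound. Apply Theorem 3. ∎

## Appendix D. Proof of Theorem 4

(a) Let $\pi\in\operatorname{conv}\Pi$ and $h\in\operatorname{conv}\mathcal H$. Expanding the two convex combinations shows that $\pi_ah_a\in\operatorname{conv}\mathcal B_a$. Hence $\alpha(\pi,\mathcal H)=0$.

Since $1\in\mathcal H_a$, we have $\mathcal P_a\subset\mathcal G_a$. Passing to a convex hull does not change the supremum of the absolute value of a linear functional. Thus (C.1) and $Ew_{ia}^2\le1/\kappa$ give $\rho_n\le C\sqrt{d/(\kappa n)}$. Theorem 3 now proves (a).

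(b) Take $\Delta$ from Appendix C. Fix $\pi\in\operatorname{conv}\Pi$ and $h_j\in\operatorname{conv}\mathcal H$. The point $p=\pi$, $g_{ja}=\pi_ah_{ja}$ is feasible and has $z_j=\phi_{u_j}(\pi,h_j)$.

By (C.3), $|\Psi(\hat z)-\Psi(z)|\le2\Delta$ at every feasible point. At the empirical maximizer, therefore,

$$
\Psi(z)\ge\Psi\{(\phi_{u_j}(\pi,h_j))_j\}-4\Delta.
$$

By Lemma 2 and monotonicity, the left side is at most $\Psi\{(\phi_{u_j}(\hat\pi,\hat h_j))_j\}$. Take the supremum over the $h_j$ and $\pi$.

(c) We use two results for rational polyhedra with a known bound on the encoding length of their vertices or of their defining inequalities.

- Exact linear optimization and exact separation reduce to each other in oracle-polynomial time [22, Theorem 6.4.9].
- Given either oracle for a polytope, any rational point in it can be written as a convex combination of affinely independent vertices in oracle-polynomial time [22, Theorem 6.5.11].

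On the first sample, define

$$
Q_0=\operatorname{conv}\{(I(T(X_i)=a))_{i,a}:T\in\Pi\},\qquad
Q_a=\operatorname{conv}\{(b(O_{ia}))_{i:\chi_{ia}=1}:b\in\mathcal B_a\}.
$$

These polytopes have 0–1 vertices and dimension at most $2nK$. Linear optimization over them is exactly (10), so we can also separate over them.

The objective depends on $p$ and $g_{ja}$ only through their values on the sample, which range over $Q_0$ and $Q_a$. Introduce variables $\zeta_{ija}\ge\max\{0,p_{ia}-g_{ija}\}$ and $z_j$. Since $g_{ija}\ge0$, Step 1 is equivalent to maximizing $\sum_jz_j$ subject to these constraints and

$$
z_j\le2\Big(1-u_j-\frac1n\sum_{i:D_i=1}\sum_aw_{ia}\zeta_{ija}\Big),\qquad
z_j\le2\Big(u_j-\frac1n\sum_{i:D_i=0}\sum_aw_{ia}g_{ija}\Big),
$$

where the sums run over recorded pairs $(i,a)$. For the criterion in (b), maximize instead a new variable bounded above by each listed affine function of $z$.

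This linear program has polynomially many variables, and each defining inequality has polynomial encoding length. We separate over its feasible set by checking the explicit inequalities and calling the separation procedures for $Q_0$ and the $(m-1)K$ copies of the $Q_a$. The first cited result then gives an exact optimum.

The second result expresses each block of the optimum as a convex combination of vertices. To recover a member of $\Pi$ or $\mathcal B_a$ that realizes a vertex $v$, solve (10) with coefficients $2v-1$, whose unique maximizer among 0–1 vectors is $v$. This gives $p$ and the $g_{ja}$ as explicit finite mixtures, defined for all future subjects. Steps 2 and 3 require only evaluating these mixtures, sorting and computing a planar convex hull. ∎

## Appendix E. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** We use Assouad's method. Let $X$ be uniform on shattered points $x_1,\dots,x_d$ in both disease groups. Controls have $Y_1=Y_2=0$. For $\theta\in\{-1,1\}^d$, a case at $x_r$ has independent ratings $Y_1\sim\mathrm{Bernoulli}(1/2+\gamma\theta_r)$ and $Y_2\sim\mathrm{Bernoulli}(1/2)$, where

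$$
\gamma=\tfrac1{32}\min\{1,\sqrt{d/(\kappa n)}\}.
$$

Draw $\theta$ uniformly. Some rule in $\Pi$ uses modality 1 exactly where $\theta_r=1$. Its raw-score AUC has mean $3/4+\gamma/4$ over $\theta$.

Fix any strategy. The law of the control score $S_0$ does not depend on $\theta$. With $Q(v)=E\,H(v-S_0)$,

$$
\mathrm{AUC}_\theta=\mathrm{AUC}_0+\frac\gamma d\sum_r\theta_rc_r,\qquad
c_r=\pi_1(x_r)\{Q(s_1(x_r,1))-Q(s_1(x_r,0))\}\in[-1,1],
$$

where $\mathrm{AUC}_0$ is the value at $\gamma=0$. At $\gamma=0$, a case has rating zero with probability $1/2$, independently of $(X,M)$, and its score then has the law of a control's score. Hence $\mathrm{AUC}_0\le3/4$.

Flipping $\theta_r$ affects only recorded values of $Y_1$ in cases at $x_r$. The two Bernoulli laws have Kullback–Leibler divergence at most $16\gamma^2$, and there are $2n$ cases. The two laws of the data thus have divergence at most $32\kappa n\gamma^2/d\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

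For an estimated strategy, $c_r$ is a function of the data and any independent randomization, so $E[\theta_rc_r]\le1/8$. Its AUC therefore has mean at most $3/4+\gamma/8$. Some $\theta$ has regret at least $\gamma/8$. ∎

**Proof of Theorem 6.** Computing the size of a maximum cut in an unweighted graph is NP-hard [23]. Take a loopless graph with $N$ edges. Its vertices will be the values of $X$, so a deterministic rule is a cut.

(a) Replace each edge by two opposite arcs, numbered $e=1,\dots,2N$. Each subject draws an arc uniformly.

- A case has $X$ equal to the tail, and $(Y_1,Y_2)=(4e+3,\,4e+1)$.
- A control has $X$ equal to the head, and $(Y_1,Y_2)=(4e+4,\,4e+2)$.

If a case and a control draw different arcs, the larger index gives the larger rating under every rule. If they draw the same arc, there is no tie, and the case has the larger rating exactly when it receives modality 1 and the control receives modality 2. Hence

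$$
\mathrm{AUC}(\pi,\mathrm{raw})=\frac{2N-1}{4N}+\frac1{4N^2}\sum_{\text{arcs }(x,x')}\pi_1(x)\pi_2(x').
$$

The sum is the expected size of the cut obtained by assigning the vertices independently according to $\pi$. Take $\varepsilon=1/(8N^2)$. For a rule as in (a), the sum lies within $1/2$ below the maximum cut size, and rounding it up gives that size.

(b) Put $c_e=(e-1/2)/N$ for the edges $e=1,\dots,N$, and $\delta=1/(5N)$. Let $\xi$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Let $\mu_{1e}$ and $\mu_{2e}$ be the laws of $c_e+\delta\xi$ and $c_e-\delta\xi$. Both have mean $c_e$ and are supported inside $((e-1)/N,\,e/N)$.

Draw an edge $e$ uniformly, let $X$ be a uniformly chosen endpoint, and draw $D\sim\mathrm{Bernoulli}(c_e)$. Given these, draw $Y_1$ and $Y_2$ independently, with

$$
P(Y_a=y\mid e,X,D=1)=\frac{y\,\mu_{ae}(y)}{c_e},\qquad
P(Y_a=y\mid e,X,D=0)=\frac{(1-y)\,\mu_{ae}(y)}{1-c_e}.
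$$

The prevalence is $1/2$. Given $(e,X)$, the rating $Y_a$ has law $\mu_{ae}$, and Bayes' formula gives $\eta_a=Y_a$. The raw score is therefore optimal for every rule, and by (A.1) its AUC is $1/2+\bar E|R-R'|$.

Fix a deterministic rule $T$. If two subjects draw different edges $e$ and $e'$, the conditional mean of $|R-R'|$ is $|c_e-c_{e'}|$, whatever $T$ is. Suppose they draw the same edge. If it is uncut, the conditional mean is $\delta E|\xi-\xi'|=4\delta/3$. If it is cut, the conditional mean is

$$
\frac\delta2\big(E|\xi-\xi'|+E|\xi+\xi'|\big)=\frac\delta2\Big(\frac43+\frac{16}9\Big)=\frac{14\delta}9.
$$

Each edge is drawn by both subjects with probability $N^{-2}$. Thus, for a constant $A_0$ that does not depend on $T$,

$$
\max_s\mathrm{AUC}(T,s)=\mathrm{AUC}(T,\mathrm{raw})=A_0+\frac{2\,\mathrm{cut}(T)}{45N^3}.
$$

With $\varepsilon=1/(45N^3)$, a rule as in (b) is a maximum cut. In both reductions, the input length and $1/\varepsilon$ are polynomial in the size of the graph. ∎
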